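# Adaptive Sender-Excited Key Agreement over Less Noisy Channels: Randomness, Discussion and the Number of Stages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sender-excited model of Chou, Tan and Draper, the sender drives a broadcast channel with a privately randomized input, observes one of its outputs, and sends one public message. She makes no use of that output until the excitation is over. We ask what she gains by using it sooner. For finite-alphabet channels on which the legitimate receiver is less noisy than the eavesdropper, including all degraded channels, we find a single-letter formula for the secret key capacity as a function of the private randomness rate, the public discussion rate and the number $L$ of adaptive stages. The formula covers every $L$ as well as unrestricted adaptation.

There are three consequences for these channels. With unrestricted adaptation, one of the two rates can be set to zero without loss, and the channel alone determines which. With $L$ stages, at least a fraction $1-1/L$ of the fully adaptive key rate is achievable, and this constant is best possible. Under a regularity condition, the least rates that attain the unconstrained capacity have a closed form for every $L$, and they are attained by stage lengths in geometric progression.

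## I. Introduction

Secret key agreement by public discussion was first studied in a source model and a channel model [2], [3]. The sender-excited model [1] contains both. Alice uses a private random index $M$ to choose the input $S^n$ of a discrete memoryless broadcast channel (DMBC) $p(x,y,z|s)$. Alice, Bob and Eve receive $X^n$, $Y^n$ and $Z^n$, and Alice then publishes a message $\Phi$. For degraded channels the secret key capacity is [1, Corollary 3]

$$C_{\rm SK}=\max_{p(s)}\,[I(X,S;Y)-I(X,S;Z)].\tag{1}$$

The scheme of [1] attains (1) on a ray of public and private rates $(R_\Phi,R_M)$. The ray has slope one and starts at the point $(a,b)$ [1, Fig. 2], where

$$a=H(X|Y,S),\qquad b=I(S;Y).\tag{2}$$

At that point Alice spends $b$ random bits per channel use to choose a codeword. She also publishes $a$ bits per channel use, which are themselves random, to describe $X^n$. If the description could choose the codeword, both costs would fall. The obstacle is timing, since the description exists only after the codeword has been sent.

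We therefore let Alice excite the channel in $L$ stages, each of which may depend on what she observed in earlier ones. We determine how much she saves for each $L$ when Bob is less noisy than Eve.

### A. Related Work

For sources, Csiszár and Narayan [4] found the key capacity with rate-limited one-way discussion. Tyagi [5] and Liu, Cuff and Verdú [6] studied the communication needed with several rounds of discussion. Our stages are rounds of excitation, and the discussion remains a single message.

Limited encoder randomness was studied for wiretap channels in [7], [8], and for erasure channels with public state feedback in [9]. Deterministic excitation is the subject of [10].

The closest capacity theorem is that of Khisti, Diggavi and Wornell [11]; see also Prabhakaran, Eswaran and Ramchandran [12]. In their setting the source is independent of the channel and known in advance, and randomness is free. We borrow their idea of sending a bin index as a wiretap codeword while still counting Eve's uncertainty about it toward the key.

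With unrestricted adaptation, free randomness and no discussion, our model is the wiretap channel with generalized feedback. Bassi, Piantanida and Shamai [13] give a general lower bound on its key capacity. Their upper bound concerns the case where Alice observes a source that is independent of the channel. Our converse allows her observation to depend on the input.

Two other ingredients have precedents. Randomness drawn from noiseless feedback replaces local randomness in the secure identification codes of [14]. Blocks of geometrically varying length, each resolving the uncertainty left by its predecessor, are familiar from feedback coding [15].

### B. Main Contributions

All results assume finite alphabets and that Bob is less noisy than Eve (Definition 3).

Theorem 1 gives the key capacity $C_L(R_M,R_\Phi)$ for all rates and all $L\in\{1,2,\dots,\infty\}$. The converse allows data-dependent stage boundaries, while achievability uses fixed ones. To our knowledge the formula is new even for $L=1$ and $L=\infty$.

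Corollary 2 shows that $C_L\ge(1-1/L)C_\infty$. Theorem 3 shows that $C_\infty$ depends on at most one of its two arguments.

For regular channels (Definition 4), Theorem 6 shows that $L$ stages attain $C_{\rm SK}$ if and only if

$$R_\Phi\ge\frac{a^L}{a^{L-1}+a^{L-2}b+\dots+b^{L-1}},\qquad R_M\ge\frac{b^L}{a^{L-1}+a^{L-2}b+\dots+b^{L-1}}.$$

For such channels the endpoint $(a,b)$ of [1] is thus optimal among all nonadaptive schemes, and each further stage extends the ray toward the axes.

### C. Paper Organization

Section II defines the model and Section III states the capacity theorem. Section IV derives its consequences, and Section V solves an example completely. Sections VI and VII prove the converse and the direct part.

### D. Notation

Logarithms are binary and $[x]^+=\max\{x,0\}$. We write $X_i^j=(X_i,\dots,X_j)$ and $X^j=X_1^j$. A Markov chain is written $U-X-Y$, and $\varnothing$ denotes a constant random variable.

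## II. Problem Setup

### A. The Adaptive Protocol

Fix a DMBC $p(x,y,z|s)$ with finite alphabets and no input cost. A code of length $n$ has three parts.

1. *Excitation.* Alice draws $M$ uniformly from a finite set $\mathcal M$ and sends $S_i=f_i(M,X^{i-1})$ for $i=1,\dots,n$. Given $M$ and the past, $(X_i,Y_i,Z_i)$ has law $p(\cdot|S_i)$.
2. *Discussion.* Alice publishes $\Phi=\phi(M,X^n)$, which lies in a finite set $\mathcal F$.
3. *Key generation.* Alice computes $K_{\rm A}$ from $(M,X^n)$, and Bob computes $K_{\rm B}$ from $(Y^n,\Phi)$.

All maps are deterministic, so $M$ accounts for all of Alice's private randomness. The definition in [1] also permits a random encoder, but the codes constructed there do not use one.

**Definition 1 (Stages).** A code has *$L$ stages* if there are labels $1\le G_1\le\dots\le G_n\le L$ such that

- $G_i$ is a function of $(M,X^{i-1})$, and
- $S_i$ is a function of $M$, $G^i$ and those $X_k$ for which $G_k<G_i$.

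The schedule is *fixed* if $G^n$ is constant. The value $L=\infty$ means that no such restriction is imposed.

For $L=1$ this is the excitation $S^n=f(M)$ of [1].

### B. Definitions

**Definition 2 (Capacity).** A key rate $R_{\rm SK}$ is *achievable* with $L$ stages at $(R_M,R_\Phi)\in[0,\infty)^2$ if some sequence of $L$-stage codes satisfies

$$\log|\mathcal M|\le nR_M+o(n),\qquad \log|\mathcal F|\le nR_\Phi+o(n),\qquad H(K_{\rm A})\ge nR_{\rm SK}-o(n),$$

$$\mathsf P(K_{\rm A}\ne K_{\rm B})\to0,\qquad I(K_{\rm A};Z^n,\Phi)=o(n).$$

It is *strongly achievable* if the last two quantities decay exponentially in $n$. The supremum of the achievable rates is $C_L(R_M,R_\Phi)$.

A rate of zero thus permits $o(n)$ bits.

**Definition 3 (Less Noisy Channel).** The DMBC is *less noisy* if $I(V;Y)\ge I(V;Z)$ for every law $p(v,s,x)p(y,z|x,s)$ with $(S,X)$ supported on the pairs satisfying $p(x|s)>0$.

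Channels that are degraded in the sense of [1], meaning $(X,S)-Y-Z$, are less noisy. We define $C_{\rm SK}$ by (1) for all less noisy channels.

## III. Capacity Results

To each finite pmf $p(q,s)\,p(x,y,z|s)\,p(u|q,s,x)$ we attach an *operating point* $\pi=(\alpha,\beta,\gamma,r)$, where

$$\alpha=I(U;X|Q,S,Y),\qquad \beta=I(S;Y|Q),\qquad \gamma=H(X|S,Y),$$

$$r=I(U,S;Y|Q)-I(U,S;Z|Q).$$

Let $\mathcal A$ be the set of operating points. The support lemma [16], applied for each $(q,s)$, shows that $|\mathcal U|\le|\mathcal X|+1$ suffices. The points with constant $Q$ therefore form a compact set, and $\mathcal A$ is its convex hull. Hence $\mathcal A$ is compact and convex, and $|\mathcal Q|\le5$ suffices.

We always have $0\le\alpha\le\gamma$. The chain rule gives

$$\begin{aligned}I(X,S;Y)-I(X,S;Z)=r&+[I(Q;Y)-I(Q;Z)]\\&+[I(X;Y|U,Q,S)-I(X;Z|U,Q,S)].\end{aligned}\tag{3}$$

On a less noisy channel both brackets are nonnegative, so $r\le C_{\rm SK}$.

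**Theorem 1 (Capacity with $L$ Stages).** *Let the DMBC be less noisy. For finite $L$,*

$$C_L(R_M,R_\Phi)=\max\sum_{j=1}^Lt_jr_j.\tag{4}$$

*The maximum is over probability vectors $(t_1,\dots,t_L)$ and points $(\alpha_j,\beta_j,\gamma_j,r_j)\in\mathcal A$ such that, for $j=1,\dots,L$,*

$$\sum_{l\le j}t_l\beta_l\le R_M+\sum_{l<j}t_l\gamma_l,\tag{5}$$

$$\sum_{l\ge j}t_l\alpha_l\le R_\Phi+\sum_{l>j}t_l\beta_l.\tag{6}$$

*With unrestricted adaptation,*

$$C_\infty(R_M,R_\Phi)=\max\{r:\ \pi\in\mathcal A,\ \ \beta\le R_M+\gamma,\ \ \alpha\le R_\Phi+\beta\}.\tag{7}$$

*Fixed schedules suffice. If $R_M,R_\Phi>0$, every key rate below capacity is strongly achievable.*

The proof is in Sections VI and VII. Stage $j$ occupies a fraction $t_j$ of the block. Its codeword carries $\beta_j$ bits per use. Its output gives Alice $\gamma_j$ bits per use that Bob does not know, of which he needs $\alpha_j$. Condition (5) says that codewords are chosen with bits from $M$ or from *earlier* outputs. Condition (6) says that descriptions travel in $\Phi$ or in *later* codewords.

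For large rates, (4) and (7) both equal $C_{\rm SK}$. Adaptation thus saves resources but does not raise the unconstrained capacity.

**Corollary 2.** *For a less noisy DMBC, every finite $L$ and all rates, $C_L\ge(1-1/L)\,C_\infty$.*

*Proof.* We compare the right sides of (4) and (7) for $L\ge2$. Let $\pi$ be optimal in (7). Replacing $Q$ by $(Q,S)$ gives a point $(\alpha,0,\gamma,r')$. Replacing $U$ by $\varnothing$ instead gives a point $(0,\beta,\gamma,r'')$, and $r'+r''=r$.

Take $t_j=1/L$. Use the first of these points in stage $1$, the second in stage $L$, and $\pi$ in between. Then (5) reads $\frac{j-1}L(\beta-\gamma)\le R_M$ and (6) reads $\frac{L-j}L(\alpha-\beta)\le R_\Phi$. Both hold, and the objective is $(1-1/L)r$. ∎

Section V gives a channel for which equality holds for every $L$.

## IV. The Cost in Randomness and Discussion

### A. Basic Definitions

For an input law $p(s)$, let $a,b$ be as in (2). Following [1], put

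$$R_{\rm ch}=I(S;Y)-I(S;Z),\qquad R_{\rm src}=I(X;Y|S)-I(X;Z|S).$$

Mixing the four choices $Q\in\{S,\varnothing\}$, $U\in\{\varnothing,X\}$ shows that

$$(\zeta a,\ \xi b,\ a,\ \xi R_{\rm ch}+\zeta R_{\rm src})\in\mathcal A\qquad\text{for all }\xi,\zeta\in[0,1].\tag{8}$$

If $a,b>0$, define

$$\Delta_L=\sum_{j=1}^La^{j-1}b^{L-j},\qquad \theta_L=a-\frac{a^L}{\Delta_L}=b-\frac{b^L}{\Delta_L}.$$

The two expressions for $\theta_L$ agree because $(a-b)\Delta_L=a^L-b^L$. This will be the rate of bits that serve both as description and as codeword index.

We have $\theta_1=0$, $\theta_2=ab/(a+b)$ and $\theta_L\to\theta_\infty:=\min\{a,b\}$. The gap $\theta_\infty-\theta_L$ decays geometrically if $a\ne b$, and equals $a/L$ if $a=b$.

### B. Unrestricted Adaptation Needs Only One Resource

**Theorem 3.** *Let the DMBC be less noisy, and evaluate $a,b$ at any maximizer of (1).*

1. *If $a\ge b$, then $C_\infty(R_M,R_\Phi)=C_\infty(0,R_\Phi)$ for all rates.*
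2. *If $a\le b$, then $C_\infty(R_M,R_\Phi)=C_\infty(R_M,0)$ for all rates.*

*Proof.* Let $\pi$ be optimal in (7), and let $\pi^*=(a,b,a,C_{\rm SK})\in\mathcal A$. Along the segment from $\pi$ to $\pi^*$ the last coordinate does not decrease. Also, any point of $\mathcal A$ with $\beta=\gamma$ is feasible at rates $(0,0)$, because $\alpha\le\gamma$.

Suppose $a\ge b$. If $\beta\le\gamma$, then $\pi$ is feasible at $(0,R_\Phi)$. Otherwise $\beta-\gamma$ is positive at $\pi$ and nonpositive at $\pi^*$, so it vanishes somewhere on the segment.

Suppose $a\le b$. If $\alpha\le\beta$, then $\pi$ is feasible at $(R_M,0)$. Otherwise $\beta<\alpha\le\gamma$. Then $\beta-\gamma$ is negative at $\pi$ and nonnegative at $\pi^*$, so again it vanishes on the segment. ∎

### C. The Least Rates That Attain Capacity

**Proposition 4.** *Let the DMBC be less noisy. For every input law with $a,b>0$ and every $L\le\infty$,*

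$$C_L(R_M,R_\Phi)\ge R_{\rm ch}\min\Big\{1,\frac{R_M+\theta_L}b\Big\}+R_{\rm src}\min\Big\{1,\frac{R_\Phi+\theta_L}a\Big\}.\tag{9}$$

*Proof.* For finite $L$ take $t_j=a^{j-1}b^{L-j}/\Delta_L$. Then

$$at_j=bt_{j+1},\qquad bt_1=b-\theta_L,\qquad at_L=a-\theta_L.$$

In stage $j$ use the point (8) with parameters $\xi_j,\zeta_j$. All parameters equal $1$, except

$$\xi_1=\min\{1,R_M/(bt_1)\},\qquad \zeta_L=\min\{1,R_\Phi/(at_L)\}.$$

Since $at_j=bt_{j+1}$, every instance of (5) reduces to $bt_1\xi_1\le R_M$, and every instance of (6) reduces to $at_L\zeta_L\le R_\Phi$. Both hold. The sums $\sum_jt_j\xi_j$ and $\sum_jt_j\zeta_j$ are the two minima in (9). The case $L=\infty$ follows by taking the limit. ∎

The next lemma shows that no other schedule does better.

**Lemma 5.** *Let $a,b>0$ and $0=\tau_0\le\dots\le\tau_L=1$. Then $a\tau_{j-1}+b(1-\tau_j)\le\theta_L$ for some $j$.*

*Proof.* Average the $L$ expressions with weights $\omega_j=a^{L-j}b^{j-1}/\Delta_L$. Since $a\omega_{j+1}=b\omega_j$, the variables $\tau_1,\dots,\tau_{L-1}$ cancel. The average is $b-b\omega_L=\theta_L$. ∎

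**Definition 4 (Regular Channel).** A less noisy DMBC is *regular* if

- (i) the inequality in Definition 3 is strict whenever $I(V;Y)>0$;
- (ii) the maximizer of (1) is unique and has $a,b>0$;
- (iii) for each $s$, distinct symbols $x$ with $p(x|s)>0$ have distinct laws $p(y|x,s)$.

Condition (i) holds for a degraded channel if some $z$ has $p(z|y)>0$ for all $y$, since $Z$ can then be simulated from an erased version of $Y$. Condition (iii) excludes redundant symbols in Alice's observation.

**Theorem 6.** *Let the DMBC be regular, and evaluate $a,b$ at the maximizer of (1). For every $L\le\infty$, we have $C_L(R_M,R_\Phi)=C_{\rm SK}$ if and only if*

$$R_\Phi\ge a-\theta_L\quad\text{and}\quad R_M\ge b-\theta_L.$$

*Proof.* Sufficiency follows from Proposition 4.

For necessity, we first show that $(a,b,a,C_{\rm SK})$ is the only point of $\mathcal A$ with $r=C_{\rm SK}$. At such a point, (3) forces $p(s)$ to be the maximizer and both brackets to vanish. So $\gamma=a$, and condition (i) gives $I(Q;Y)=0$ and $I(X;Y|U,Q,S)=0$.

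The first equality gives $\beta=b$. The second says that all $x$ compatible with a given $(u,q,s)$ have the same law $p(y|x,s)$. By (iii), $X$ is a function of $(U,Q,S)$, so $\alpha=a$.

For $L=\infty$ the claim now follows from (7). For finite $L$, every stage with $t_j>0$ must use this point. With $\tau_j=t_1+\dots+t_j$, conditions (5) and (6) become

$$R_M\ge b-[a\tau_{j-1}+b(1-\tau_j)],\qquad R_\Phi\ge a-[a\tau_{j-1}+b(1-\tau_j)]$$

for all $j$. Apply Lemma 5. ∎

### D. Connections to Previous Results

- *No excitation, $S=\varnothing$.* Theorem 1 gives $\max[I(U;Y)-I(U;Z)]$ subject to $I(U;X|Y)\le R_\Phi$. This is the less noisy case of [4].
- *No observation, $X=\varnothing$.* It gives $\max[I(S;Y|Q)-I(S;Z|Q)]$ subject to $I(S;Y|Q)\le R_M$. This is the key generation analogue of [7], [8], with the message and the dummy randomness drawn from one budget.
- *Deterministic excitation, $L=1$ and $R_M=0$.* For large $R_\Phi$ it gives $\max_{p(s)}R_{\rm src}$, as in [10].
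- *A degraded source beside an independent degraded channel.* For $R_\Phi=0$ and large $R_M$, (7) is the formula of [11, Theorem 2] with one source symbol per channel use.
- *Generalized feedback.* Evaluate [13, Theorem 2] with the input as codeword, a full description of Alice's output, and no further layers. The result is $R_{\rm src}+[R_{\rm ch}-a]^+$, provided $a\le b$. Under the same proviso, (7) gives at least $R_{\rm src}+R_{\rm ch}$ at $(R_M,R_\Phi)=(b-a,0)$.

## V. Example

Let $X$ be the output of a binary symmetric channel with input $S$ and noise entropy $h\in(0,1)$. Bob sees $X$ through an erasure channel with erasure probability $\epsilon$. Eve sees a further erased copy of $Y$, with total erasure probability $\eta$, where $0<\epsilon<\eta\le1$.

This channel is degraded and regular. The uniform input is optimal, with

$$a=\epsilon h,\quad b=(1-\epsilon)(1-h),\quad R_{\rm ch}=(\eta-\epsilon)(1-h),\quad R_{\rm src}=(\eta-\epsilon)h.$$

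**Proposition 7.** *For this channel and the uniform input, (9) holds with equality for all $L$ and all rates.*

*Proof.* Every operating point satisfies

$$\gamma=a,\qquad\alpha=\epsilon I(U;X|Q,S)\le a,\qquad\beta=(1-\epsilon)I(S;X|Q)\le b,$$

$$r=(\eta-\epsilon)I(U,S;X|Q)=R_{\rm ch}\,\beta/b+R_{\rm src}\,\alpha/a.$$

Take a feasible choice in (4), put $\tau_j=t_1+\dots+t_j$, and let $j$ be the index from Lemma 5. By (5) and (6),

$$\sum_lt_l\beta_l\le R_M+a\tau_{j-1}+b(1-\tau_j)\le R_M+\theta_L,$$

$$\sum_lt_l\alpha_l\le a\tau_{j-1}+R_\Phi+b(1-\tau_j)\le R_\Phi+\theta_L.$$

These sums are also at most $b$ and $a$, respectively, which proves the claim for finite $L$. For $L=\infty$, Corollary 2 gives $C_\infty=\lim_LC_L$. ∎

Here $a-b=\epsilon+h-1$. With unrestricted adaptation, a positive randomness rate is therefore useless if $\epsilon+h\ge1$, and a positive discussion rate is useless if $\epsilon+h\le1$. When $\epsilon+h=1$,

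$$C_L(0,0)=(1-1/L)\,C_{\rm SK},\qquad C_\infty(0,0)=C_{\rm SK},$$

so Corollary 2 is tight.

The table lists the least pair $(R_\Phi,R_M)$ that attains $C_{\rm SK}$.

| $L$ | $\epsilon=h=1/2$ | $\epsilon=h=2/3$ |
|---|---|---|
| 1 | (0.250, 0.250) | (0.444, 0.111) |
| 2 | (0.125, 0.125) | (0.356, 0.022) |
| 3 | (0.083, 0.083) | (0.339, 0.005) |
| $\infty$ | (0, 0) | (0.333, 0) |

## VI. Proof of the Converse of Theorem 1

### A. Preliminaries

We need the standard fact that the less noisy order extends to blocks.

**Lemma 8.** *Let the DMBC be less noisy. Suppose that, given $(V,W,S^k,X^k)$, the pairs $(Y_i,Z_i)$, $i\le k$, are independent with laws $p(y,z|X_i,S_i)$. Then $I(V;Y^k|W)\ge I(V;Z^k|W)$.*

*Proof.* By the Csiszár sum identity [17], the difference equals $\sum_i[I(V;Y_i|W_i)-I(V;Z_i|W_i)]$, where $W_i=(W,Z^{i-1},Y_{i+1}^k)$. Apply Definition 3 for each value of $W_i$. ∎

The joint law induced by any code is

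$$p(m)\prod_ip(x_i|s_i)\prod_ip(y_i,z_i|x_i,s_i),\qquad s_i=f_i(m,x^{i-1}).\tag{10}$$

So even with adaptation, the pairs $(Y_i,Z_i)$ are independent given $(M,X^n)$, with laws $p(y,z|X_i,S_i)$. This justifies each use of Lemma 8 below.

Take a sequence of codes achieving $R_{\rm SK}$. If $L=\infty$, put $G_i=1$ for all $i$. The restriction on $S_i$ in Definition 1 is used only in Subsection C. In all cases $H(G^n)=O(\log n)$.

Let $J=(\Phi,K_{\rm A},G^n)$, which is a function of $(M,X^n)$. The key takes at most $|\mathcal M||\mathcal X|^n$ values, so Fano's inequality gives $H(K_{\rm A}|Y^n,\Phi)=o(n)$. Hence

$$H(J|Y^n)\le nR_\Phi+o(n).\tag{11}$$

Define

$$Q_i=(Y^{i-1},G^i),\qquad U_i=(J,M,X^{i-1},Y_{i+1}^n).$$

Since $Q_i$ is determined before slot $i$, we have $Q_i-S_i-(X_i,Y_i,Z_i)$. By (10), we also have $(U_i,Q_i)-(S_i,X_i)-(Y_i,Z_i)$.

Let $T$ be an independent uniform time index. Put $Q=(T,Q_T)$, $U=U_T$, $S=S_T$, and so on, and let $t_l=\mathsf P(G_T=l)$. The label $G_T$ is a function of $Q$. Therefore the conditional law given $G_T=l$ has the factorization required in Section III.

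Write $H_l$ for entropies under this conditional law, and $(\alpha_l,\beta_l,\gamma_l,r_l)$ for its operating point, chosen arbitrarily if $t_l=0$. Note that

$$\beta_l=H_l(Y|Q)-H_l(Y|S),\qquad \gamma_l-\alpha_l=H_l(X|U,Q,S,Y),$$

$$H(M,X^n,Y^n)=H(M)+n\sum_lt_l\,[H_l(Y|S)+\gamma_l].\tag{12}$$

### B. The Key Rate

Secrecy and Fano's inequality give the first line below. The second follows from the chain rule and Lemma 8, applied to $\Phi$ and to $G^n$ given $(\Phi,K_{\rm A})$:

$$\begin{aligned}nR_{\rm SK}&\le I(K_{\rm A};Y^n|\Phi)-I(K_{\rm A};Z^n|\Phi)+o(n)\\&\le I(J;Y^n)-I(J;Z^n)+o(n)\\&=[H(Y^n)-H(Z^n)]+[H(Z^n|J)-H(Y^n|J)]+o(n).\end{aligned}\tag{13}$$

For the first bracket,

$$H(Y^n)\le H(G^n)+\sum_iH(Y_i|Q_i),$$

$$H(Z^n)\ge\sum_iH(Z_i|Z^{i-1},G^i)\ge\sum_iH(Z_i|Q_i).$$

The last step is Lemma 8 with $k=i-1$, $V=Z_i$ and $W=G^i$.

For the second bracket, put $W_i=(J,Z^{i-1},Y_{i+1}^n)$ and $P_i=(M,X^{i-1},Y^{i-1})$. Then

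$$\begin{aligned}H(Z^n|J)-H(Y^n|J)&=\sum_i[H(Z_i|W_i)-H(Y_i|W_i)]\\&\le\sum_i[H(Z_i|W_i,P_i)-H(Y_i|W_i,P_i)]\\&=\sum_i[H(Z_i|U_i,Q_i,S_i)-H(Y_i|U_i,Q_i,S_i)].\end{aligned}$$

The first step telescopes $H(Z^i,Y_{i+1}^n|J)$. The second uses $I(P_i;Y_i|W_i)\ge I(P_i;Z_i|W_i)$. For the third, (10) shows that $Z^{i-1}$ is independent of $(X_i^n,Y_i^n,Z_i^n)$ given $P_i$, so it can be removed from the conditioning. What remains is equivalent to $(U_i,Q_i,S_i)$.

Substituting in (13) gives

$$R_{\rm SK}\le\sum_lt_lr_l+o(1).\tag{14}$$

### C. The Constraints for Finite $L$

Fix $j$. Let $\tilde X_i=X_i$ if $G_i<j$, and let $(\tilde S_i,\tilde Y_i)=(S_i,Y_i)$ if $G_i\le j$. Otherwise set these variables to a blank symbol. By Definition 1,

$$\tilde S_i\text{ is a function of }(M,G^n,\tilde X^{i-1}).\tag{15}$$

*Randomness.* Since $\tilde Y^{i-1}$ is a function of $Q_i$,

$$H(\tilde Y^n)\ge\sum_iH(\tilde Y_i|Q_i)=n\sum_{l\le j}t_lH_l(Y|Q).$$

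On the other hand, expanding $H(M,G^n,\tilde X^n,\tilde Y^n)$ and using (15) gives

$$\begin{aligned}H(\tilde Y^n)&\le H(M,G^n)+\sum_iH(\tilde X_i,\tilde Y_i|G_i,\tilde S_i)\\&\le nR_M+n\sum_{l\le j}t_lH_l(Y|S)+n\sum_{l<j}t_l\gamma_l+o(n).\end{aligned}$$

Together these give (5) up to $o(1)$.

*Discussion.* By the chain rule,

$$H(M,X^n,Y^n)\le H(M,G^n,\tilde X^n,Y^n)+H(J|Y^n)+H(X^n|J,M,\tilde X^n,Y^n).\tag{16}$$

By (15), the first term on the right is at most $H(M,G^n)+\sum_iH(\tilde X_i,Y_i|Q_i,\tilde S_i)$. This equals

$$H(M)+n\sum_{l\le j}t_lH_l(Y|S)+n\sum_{l<j}t_l\gamma_l+n\sum_{l>j}t_lH_l(Y|Q)+o(n).$$

The second term is bounded by (11). The third is at most

$$\sum_iH(X_i|\tilde X_i,U_i,Q_i,S_i,Y_i)=n\sum_{l\ge j}t_l(\gamma_l-\alpha_l).$$

Insert these bounds and (12) into (16). After cancellation,

$$0\le R_\Phi+\sum_{l>j}t_l\beta_l-\sum_{l\ge j}t_l\alpha_l+o(1),$$

which is (6) up to $o(1)$.

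### D. The Constraints for $L=\infty$

Now there is a single operating point, and $H(Y^n)=nH(Y|Q)$. The inequality $H(Y^n)\le H(M,X^n,Y^n)$ and (12) give $\beta\le R_M+\gamma+o(1)$. Also,

$$H(M,X^n,Y^n)\le H(M)+H(Y^n)+H(J|Y^n)+H(X^n|J,M,Y^n),$$

and the last term equals $n(\gamma-\alpha)$. With (11) and (12), this gives $\alpha\le R_\Phi+\beta+o(1)$.

For both finite and infinite $L$, compactness of $\mathcal A$ lets us pass to a subsequence on which the weights and operating points converge. The limit satisfies the constraints exactly, and (14) completes the converse. ∎

## VII. Proof of the Direct Part of Theorem 1

We build the excitation one stage at a time, keeping track of a few entropies. The public message and the key are formed only at the end.

### A. Standard Coding Results

We use the following four facts. In the first two, $(J^k,B^k,E^k)$ consists of $k$ independent copies of a finite triple $(J,B,E)$.

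**(F1) Binning** ([16, Ch. 17]; also the proof of [1, Theorem 4] with $S=\varnothing$). Let $R_1>H(J|B)$, $R_2>0$ and $R_1+R_2<H(J|E)$. There are functions $\Phi$ and $K$ of $J^k$, of rates $R_1$ and $R_2$, with two properties. First, $J^k$ can be recovered from $(\Phi,B^k)$ with exponentially small error probability. Second, $\log|\mathcal K|-H(K|\Phi,E^k)$ is exponentially small, where $\mathcal K$ is the alphabet of $K$.

**(F2) Extraction** [16, Ch. 17]. If $0<R<H(J|B)$, there is a function $D$ of $J^k$ with $\lceil2^{kR}\rceil$ values and $H(D|B^k)=kR+o(k)$.

**(F3) Channel coding** [16, Ch. 10, with one constant composition code for each $q$]. If $0<R<I(S;Y|Q)$, there are sequences $q^m$ and codes $\{s^m(d)\}$ of rate $R$ whose maximal error probability over $p(y|s)$ vanishes. All pairs $(q^m,s^m(d))$ have the same joint type, which converges to $p(q,s)$.

**(F4) Covering** [17, Ch. 3]. Let the type of $(q^m,s^m)$ converge to $p(q,s)$, and let $X^m\sim\prod_ip(x_i|s_i)$. There is a function $U^m$ of $X^m$ with at most $2^{mI(U;X|Q,S)+o(m)}$ values such that the type of $(q^m,s^m,X^m,U^m)$ converges in probability to $p(q,s,x,u)$.

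**Lemma 9.** *If $s^m$ is sent over the DMBC, the function in (F4) satisfies*

$$H(U^m|Y^m)=mI(U;X|Q,S,Y)+o(m),$$

*and the same holds with $Z$ in place of $Y$.*

*Proof.* The law of the variables at a uniformly chosen position converges to the single-letter law. By subadditivity and continuity of entropy,

$$H(X^m|U^m,Y^m)\le mH(X|U,Q,S,Y)+o(m),$$

$$H(Y^m|U^m)\le mH(Y|U,Q,S)+o(m).$$

Inserting the first inequality in $H(U^m|Y^m)=H(X^m|Y^m)-H(X^m|U^m,Y^m)$ gives the lower bound. Inserting the second in $H(U^m|Y^m)=H(U^m)-H(Y^m)+H(Y^m|U^m)$ gives the upper bound, because

$$I(U;X|Q,S)-I(U;Y|Q,S)=I(U;X|Q,S,Y).$$

The argument for $Z$ is identical. ∎

### B. Experiments and Their Profiles

A *$j$-stage experiment* is an excitation of length $N$ with a fixed schedule of $j$ stages, together with a function $J$ of $A=(M,X^N)$. Stages may be empty, and $N=0$ if $j=0$. A *profile* of the experiment is any vector $(N,\mu,w,v,\kappa)$ with

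$$\mu=\log|\mathcal M|,\quad w=H(A|Y^N),\quad v=H(J|Y^N),\quad\kappa\le H(J|Z^N)-H(J|Y^N).$$

Let $\mathcal C_j$ be the closure of the set of positive multiples of profiles of $j$-stage experiments.

Two experiments can be run independently side by side, merging stages with the same index, and their profiles then add. Thus $\mathcal C_j$ is a closed convex cone. Its elements satisfy $0\le v\le w$. Taking $J$ constant shows that $(0,\mu,\mu,0,0)\in\mathcal C_0$ for all $\mu\ge0$.

**Lemma 10 (Enlarging the Description).** *Let the DMBC be less noisy. If $(N,\mu,w,v,\kappa)\in\mathcal C_j$ and $v\le v'\le w$, then $(N,\mu,w,v',\kappa)\in\mathcal C_j$.*

*Proof.* In any experiment, Lemma 8 gives $H(A|J,Z^N)\ge H(A|J,Y^N)$. So replacing $J$ by $A$ does not decrease $H(J|Z^N)-H(J|Y^N)$. The linear map that replaces $v$ by $w$ therefore takes profiles to profiles, and hence preserves $\mathcal C_j$. Convexity gives the intermediate values. ∎

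**Lemma 11 (Adding a Stage).** *Let $(N,\mu,w,v,\kappa)\in\mathcal C_j$, $(\alpha,\beta,\gamma,r)\in\mathcal A$ and $t\ge0$, with $t\beta\le v$. Then*

$$\big(N+t,\ \mu,\ w+t(\gamma-\beta),\ v+t(\alpha-\beta),\ \kappa+tr\big)\in\mathcal C_{j+1}.$$

*Proof.* The statement is homogeneous. It also passes to limits: along an approximating sequence, replace $t$ by $\min\{t,v/\beta\}$ if $\beta>0$. So we may assume that the vector is a profile of an actual experiment and that $t>0$.

Write $B=Y^N$ and $E=Z^N$. Run $k$ independent copies of the experiment side by side, and let $m=\lfloor tk\rfloor$.

If $\beta>0$, fix $0<R<\beta$. Since $tR<v=H(J|B)$, fact (F2) gives a function $D$ of $J^k$ with $\lceil2^{ktR}\rceil$ values and $H(D|B^k)=mR+o(k)$. Fact (F3), applied at a rate between $R$ and $\beta$, supplies a codeword $s^m(d)$ for each value of $D$. If $\beta=0$, take $R=0$, a constant $D$, and a single pair $(q^m,s^m)$ whose type tends to $p(q,s)$.

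In the new stage Alice sends $s^m(D)$. Denote the new outputs by $(X^m,Y^m,Z^m)$. She forms $U^m$ by (F4), using coordinate permutations of one quantizer for the different values of $D$. The new experiment has

$$A'=(A^k,X^m),\quad J'=(J^k,U^m),\quad B'=(B^k,Y^m),\quad E'=(E^k,Z^m).$$

Given $D$, the new variables are independent of the old ones. Fano's inequality therefore gives

$$I(A^k;Y^m|B^k)=I(J^k;Y^m|B^k)=I(D;Y^m|B^k)=mR+o(k).$$

The common joint type of the codewords gives $H(Z^m)\le mH(Z|Q)+o(k)$ and $H(Z^m|D)=mH(Z|S)+o(k)$. Hence

$$I(J^k;Z^m|E^k)\le H(Z^m)-H(Z^m|D)\le mI(S;Z|Q)+o(k).$$

The chain rule and Lemma 9 now yield

$$\begin{aligned}H(A'|B')&=kw-mR+m\gamma+o(k),\\H(J'|B')&=kv-mR+m\alpha+o(k),\\H(J'|E')&\ge k(v+\kappa)-mI(S;Z|Q)+mI(U;X|Q,S,Z)-o(k).\end{aligned}$$

Since $I(U;X|Q,S,Z)-\alpha=I(U;Y|Q,S)-I(U;Z|Q,S)$, it follows that

$$H(J'|E')-H(J'|B')\ge k\kappa+m(r-\beta+R)-o(k).$$

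Divide by $k$, let $k\to\infty$, and then let $R\to\beta$. ∎

### C. Completion of the Proof

Let $L$ be finite, fix a choice satisfying (5) and (6), and put $R^*=\sum_jt_jr_j$. Start from $(0,R_M,R_M,0,0)\in\mathcal C_0$, so that $w_0=R_M$ and $v_0=0$.

At step $j$, use Lemma 10 to raise $v_{j-1}$ to $\max\{v_{j-1},t_j\beta_j\}$, and then add stage $j$ by Lemma 11. This is permitted because

$$w_{j-1}=R_M+\sum_{l<j}t_l(\gamma_l-\beta_l)\ge t_j\beta_j$$

by (5). The step gives $v_j=t_j\alpha_j+[v_{j-1}-t_j\beta_j]^+$. Unrolling this recursion and using (6),

$$v_L=\max_j\Big\{\sum_{l\ge j}t_l\alpha_l-\sum_{l>j}t_l\beta_l\Big\}\le R_\Phi.$$

Thus $(1,R_M,w_L,v_L,R^*)\in\mathcal C_L$.

Suppose first that $R_M,R_\Phi>0$, and let $0<R_{\rm SK}<R^*$. One channel use with constant $M$ and $J$ has a profile $(1,0,w,0,0)$. Mix a small amount of it into the vector above, and approximate the result by a multiple of a profile. We obtain an actual $L$-stage experiment with $N\ge1$ and

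$$\mu<NR_M,\qquad v<NR_\Phi,\qquad\kappa>NR_{\rm SK}.$$

Choose $R_1\in(v,NR_\Phi)$ with $R_1+NR_{\rm SK}<v+\kappa$. Run $\lfloor n/N\rfloor$ copies of the experiment side by side, and fill the remaining slots with a constant input. Apply (F1) to $(J,Y^N,Z^N)$ with $R_2=NR_{\rm SK}$.

The resulting code has a fixed schedule of $L$ stages and meets both rate limits. Its error probability and leakage decay exponentially in $n$, so $R_{\rm SK}$ is strongly achievable.

If either rate is zero, apply the same argument at $(R_M+\delta,R_\Phi+\delta)$ and let $\delta\to0$ slowly with $n$. This gives achievability in the sense of Definition 2.

Finally, every $L$-stage code is admissible for $L=\infty$. The proof of Corollary 2 compared only the two formulas, and showed that the maximum in (4) is at least $1-1/L$ times the maximum in (7). Letting $L$ grow proves the direct part of (7). ∎
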